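# Heterogeneous Effects of Multivariate Continuous Treatments without Positivity: Low-Rank Completion from a Set of Measure Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting methods for multivariate continuous treatments require every treatment combination to be possible at every covariate value. This paper allows the treatments and covariates to lie on a manifold of measure zero, where no generalized propensity score exists. The conditional effect surface has finite rank, with all factors unknown. We prove that one local connectivity condition on the design identifies generic surfaces of every rank, and that identification fails locally without it. On an open dense set of surfaces, the error at unobserved treatment–covariate combinations is at most a constant times the error at observed ones. The surface can then be estimated at the minimax rate of a randomized trial. So can the causal effect function, under a smoothness condition on the covariate factors.

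## 1 INTRODUCTION

Many exposures have several continuous components, such as the duration and frequency of smoking. Chen and Zhou (2022) estimate the causal effect function $s(t)=\mathbb E\,Y(t)$ of a treatment $T\in\mathbb R^p$ by balancing its products with the covariates $X\in\mathbb R^q$. Like the work it builds on (Hirano and Imbens, 2004; Imai and van Dyk, 2004), their theory assumes positivity. This assumption is especially fragile with several treatments (Antonelli and Zigler, 2024). If $T$ is a smooth function of $X$ and of fewer than $p$ other variables, the conditional density $f(t\mid x)$ does not even exist.

One response is to restrict how treatments and covariates interact. Zhang, Chen and Giessing (2024) handle one treatment under a condition that covers additive confounding. Dong and Ma (2023) prove extrapolation bounds for additive functions of Gaussian features. Recent preprints reduce overlap to blocks of treatments (arXiv:2612.15032) or study partial identification (arXiv:2612.48845).

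A more flexible model lets the effect vary with the covariates through unknown features (Kaddour et al., 2021):
$$
m(t,x):=\mathbb E[Y(t)\mid X=x]=a(t)^\top b(x),\qquad a(t),\,b(x)\in\mathbb R^R. \tag{1}
$$
It contains the additive model and the bilinear functions that Chen and Zhou balance. Recovering $m$ is a matrix completion problem with continuous rows and columns. The closest results use overlapping observed blocks or bands, which have positive measure in the continuous case (Descary and Panaretos, 2019; Delaigle et al., 2021; Agarwal et al., 2023; Simchowitz, Gupta and Zhang, 2023). For finite patterns, connectivity settles only rank one, and higher ranks need stronger rigidity conditions (Singer and Cucuringu, 2010; Király, Theran and Tomioka, 2015).

This paper makes three contributions. First, it shows that in the continuum a single connectivity condition suffices for every rank. This holds even if the observed set has measure zero and contains no $2\times2$ block. Second, it proves a stability inequality that takes the place of bounded weights. Third, it constructs estimators that attain the rates of a randomized trial.

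Section 2 gives an example. Section 3 treats identification and defines the estimators. Section 4 gives their large sample properties, and Section 5 concludes. All proofs are in the Appendix.

## 2 MOTIVATING EXAMPLE

In the smoking analysis of Chen and Zhou, the covariates include current age and the age at which smoking began. Among people who have smoked ever since, duration is the difference of the two. A function of the treatments then equals a function of the covariates. We show that locally, and for generic surfaces, such an identity is the only obstruction to identification.

For contrast, suppose that one latent variable $Z$ drives both duration $T_1$ and frequency $T_2$:
$$
T_1=Z,\qquad T_2=X_1+X_2Z,\qquad (Z,X_1,X_2)\ \text{uniform on }(1,2)^3. \tag{2}
$$
Each person's treatments are confined to a line. Two lines meet at most once, so no two covariate values share two treatment values.

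Some surfaces cannot be distinguished under (2). The functions $t_2-x_1$ and $t_1x_2$ agree on the data, although the first says that only frequency matters and the second that only duration does. Our results show that such surfaces are exceptional at every rank.

## 3 LOW-RANK COMPLETION FOR MULTIVARIATE TREATMENTS

### 3.1 Notation and assumptions

We observe $n$ independent copies of $(Y,T,X)$. A *factor pair* $(a,b)$ consists of continuous $\mathbb R^R$-valued functions on fixed closed cubes containing the supports of $T$ and $X$. For an invertible matrix $L$, the pair $(La,L^{-\top}b)$ gives the same surface. We call this a change of basis.

**Assumption 1 (Ignorability and finite rank).** $\mathbb E[Y\mid T,X]=m(T,X)$, and (1) holds for a factor pair.

**Assumption 2 (Design).**

(i) $(T,X)$ has a positive continuous density with respect to the surface measure $\mu$ of a smooth submanifold $M\subset\mathbb R^p\times\mathbb R^q$. The projections $\pi_T$ and $\pi_X$ are submersions on $M$, with images $\mathcal T$ and $\mathcal X$. The set $\mathcal T$ is connected.

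(ii) The vector fields on $M$ that keep $t$ fixed, those that keep $x$ fixed, and their iterated Lie brackets span every tangent space of $M$.

Part (ii) is Hörmander's bracket condition. It ensures that one can move anywhere nearby by alternately changing the treatments and the covariates. There is no condition on the codimension of $M$. In (2), with coordinates $(t_1,x_1,x_2)$, the two fields are $\partial_{t_1}$ and $\partial_{x_2}-t_1\partial_{x_1}$. Their bracket is $-\partial_{x_1}$, so the condition holds.

**Assumption 3 (Nondegeneracy).** At least one of the following holds.

(i) *Generic factors.* For some integer $k$, there is no nonempty open subset of $\mathcal T$ on which $c^\top a=0$ for a nowhere vanishing $C^k$ map $c$. The same is true of $b$ on $\mathcal X$.

(ii) *Generic design.* The values of $a$, and those of $b$, span $\mathbb R^R$ on every nonempty open set. Moreover, $M$ has the following property for some $k$. If $\varphi(t)^\top\psi(x)$ has locally defined $C^k$ factors in $\mathbb R^{2R}$ and vanishes on an open part of $M$, then its full gradient vanishes there.

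### 3.2 Identification

**Theorem 1.** *Under Assumptions 1–3, every factor pair $(\tilde a,\tilde b)$ with $\tilde a(T)^\top\tilde b(X)=\mathbb E[Y\mid T,X]$ almost surely is a change of basis of $(a,b)$ on $\mathcal T$ and $\mathcal X$. Hence $m$ is identified on all of $\mathcal T\times\mathcal X$, and $s$ is identified on $\mathcal T$. The rank $R$ is identified as the least rank that fits the data.*

The bracket condition is necessary in the following local sense.

**Proposition 1.** *Under Assumption 2(i), each point of a dense open subset of $M$ has a neighborhood on which one of two alternatives holds. Either Assumption 2(ii) holds, or $h_1(t)=h_2(x)$ for smooth functions with $dh_1\neq0$. For a design carried by a neighborhood of the second kind, no causal effect function $s\not\equiv0$ is identified, at any rank.*

Each alternative in Assumption 3 can be obtained by an arbitrarily small perturbation.

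**Proposition 2.**

*(i) For every $k$ there is a $C^k$ pair $(w,w')$ such that $(a_0+\eta w,\,b_0+\eta w')$ satisfies Assumption 3(i) for all smooth $a_0,b_0$ and all $\eta\ne0$.*

*(ii) Let $M$ be the graph of a smooth function of $d$ of the $p+q$ coordinates, where $\max(p,q)<d<p+q$. Add to this function a polynomial map of a sufficiently large fixed degree. For almost every such polynomial, the new manifold has the property in Assumption 3(ii). It also satisfies the submersion and bracket conditions on a dense open subset.*

Thus Theorem 1 covers generic surfaces for every design satisfying Assumption 2. If the design is also generic, it covers every real-analytic factor pair with linearly independent components.

### 3.3 Causal effect estimation

Call $t$ and $x$ *partners* if $(t,x)\in M$. A *chain* is a finite sequence in which consecutive terms are partners. For an open set $\Omega\subset M$, a chain in $\Omega$ uses only pairs from $\Omega$. We call $\Omega$ *chain-connected* if such chains join any two points of its projections.

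A *window* is a product $U\times V$ with three properties:

- $U$ and $V$ are finite unions of open boxes with dyadic corners, with $\bar U\subset\mathcal T$ and $\bar V\subset\mathcal X$.
- Every point of $\bar U$ has a partner in $V$, and every point of $\bar V$ has a partner in $U$.
- $M\cap(U\times V)$ is chain-connected.

Every compact subset of $\mathcal T\times\mathcal X$ lies in a window (Lemma 4), so a window need only trim the boundary. Fix a window. The targets are $m$ on $U\times V$ and $s_V(t)=\mathbb E[Y(t)\mid X\in V]$ on $U$.

For $\alpha,\beta,H>0$, let $\Theta$ be the set of factor pairs whose Hölder norms satisfy $\|a\|_{C^\alpha},\|b\|_{C^\beta}\le H$. Give it the uniform topology, and put
$$r_n=n^{-\alpha/(2\alpha+p)}+n^{-\beta/(2\beta+q)}.$$
Split the sample into $K+2$ equal folds, where $K$ is a large constant depending on $\alpha,\beta,p,q$. The regressions below use only observations in the window.

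*Step 1.* On the first fold, let $(\hat a_0,\hat b)$ minimize the squared error over a minimal $r_n$-net of $\Theta$. Set $\hat m=\hat a_0^\top\hat b$.

*Step 2.* For $l=1,\dots,K$, on a new fold, let $(\hat f_l,\hat g_l)$ minimize
$$
\sum_i\big\{Y_i+\hat a_{l-1}(T_i)^\top\hat b(X_i)-f(T_i)^\top\hat b(X_i)-\hat a_{l-1}(T_i)^\top g(X_i)\big\}^2
$$
subject to
$$\int_U(f-\hat a_0)\,\hat a_0^\top\,dt=0. \tag{3}$$
Here $f$ and $g$ are tensor-product splines of order above $\max(\alpha,\beta)$ on uniform dyadic knots. Their spaces have dimensions $J_1\asymp n^{p/(2\alpha+p)}$ and $J_2\asymp n/\log^2n$. If there is no unique minimizer, use zero. Let $\hat a_l(t)$ be the projection of $\hat f_l(t)$ onto the ball of radius $1/\log n$ about $\hat a_0(t)$.

*Step 3.* Let $\bar g$ be the mean of $\hat g_K(X_i)$ over the units of the last fold with $X_i\in V$. Set $\hat s(t)=\hat a_K(t)^\top\bar g$.

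## 4 LARGE SAMPLE PROPERTIES

In this section, Assumption 2 holds and the densities of $T$ and of $X$ are bounded. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm on $U$, $V$ or $U\times V$, and
$$\|F\|_P^2=\mathbb E\big[F(T,X)^2\,1\{(T,X)\in U\times V\}\big].$$

**Assumption 4.** The factors are of class $C^{p+q}$. The values of $b$ span $\mathbb R^R$ on every nonempty open part of every fiber $\{x:(t,x)\in M\}$. The same is true of $a$ on the fibers $\{t:(t,x)\in M\}$.

Assumptions 3 and 4 give explicit members of the set $\mathcal G$ below. Other members need not satisfy them.

**Theorem 2.** *Let $\mathcal F$ be a set of factor pairs that is compact in the uniform norm. There is a set $\mathcal G$ of factor pairs with the following properties.*

*(i) $\mathcal G$ is open in the uniform norm and contains every pair satisfying Assumptions 3 and 4. For every $k$, its $C^k$ members are dense in $C^k$.*

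*(ii) Each member of $\mathcal G$ has a neighborhood and a constant $C$ such that*
$$\|\tilde m-m\|\le C\,\|\tilde m-m\|_P \tag{4}$$
*for all $m$ with factors in that neighborhood and all $\tilde m$ with factors in $\mathcal F$.*

The two measures in (4) can be mutually singular, yet no derivative or power is lost. By (i), $\mathcal G$ contains a dense set of polynomial pairs, so (4) is not confined to rough factors.

**Theorem 3.** *Let Assumption 1 hold, and let $Y-m(T,X)$ be conditionally sub-Gaussian with a fixed parameter. Take $\mathcal F=\Theta$. Then $\mathcal G\cap\Theta$ is open and dense in $\Theta$, and the following bounds hold locally uniformly on it:*

*(i) $\|\hat m-m\|=O_p(r_n)$;*

*(ii) $\|\hat s-s_V\|=O_p\big(n^{-\alpha/(2\alpha+p)}+(n^{-1}\log^2n)^{\beta/q}\big)$.*

*Conversely, let the errors be standard normal, and take any design with the same marginal laws, such as the randomized trial $P_T\otimes P_X$. On every nonempty open subset of $\Theta$, the minimax error has order at least $r_n$ for $m$, and at least $n^{-\alpha/(2\alpha+p)}$ for $s_V$.*

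So $\hat m$ is rate optimal for all $\alpha$ and $\beta$. The estimator $\hat s$ has the optimal $p$-dimensional rate when $\beta/q>\alpha/(2\alpha+p)$, and in particular when $\beta\ge q/2$.

## 5 CONCLUSION AND DISCUSSION

For generic effect surfaces of finite rank, connectivity of the design replaces positivity at no cost in rate. The reason is that two surfaces agreeing on the data produce two orthogonal families of subspaces. The design forces these families to be regular, and nondegeneracy then forces them to be constant.

The results have limits. The constant in (4) comes from compactness and may be large. The rank must not be overstated, because a spare factor can add a bump away from $M$. Step 1 is not computationally efficient. The optimal rate for $s_V$ when $\beta/q\le\alpha/(2\alpha+p)$ remains open.

## REFERENCES

Agarwal, A., Dahleh, M., Shah, D. and Shen, D. (2023). Causal matrix completion. *COLT*.

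Antonelli, J. and Zigler, C. (2024). Causal analysis of air pollution mixtures: estimands, positivity, and extrapolation. arXiv:2401.17385.

Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.

Breiman, L. and Friedman, J. (1985). Estimating optimal transformations for multiple regression and correlation. *JASA* 80.

Chen, J. and Zhou, Y. (2022). Causal effect estimation for multivariate continuous treatments. arXiv:2205.08730.

Christ, M., Nagel, A., Stein, E. and Wainger, S. (1999). Singular and maximal Radon transforms: analysis and geometry. *Ann. Math.* 150.

Delaigle, A., Hall, P., Huang, W. and Kneip, A. (2021). Estimating the covariance of fragmented and other related types of functional data. *JASA* 116.

Descary, M.-H. and Panaretos, V. (2019). Recovering covariance from functional fragments. *Biometrika* 106.

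Dong, K. and Ma, T. (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*; arXiv:2211.11719.

Hirano, K. and Imbens, G. (2004). The propensity score with continuous treatments. In *Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives*. Wiley.

Imai, K. and van Dyk, D. (2004). Causal inference with general treatment regimes. *JASA* 99.

Járai, A. (2005). *Regularity Properties of Functional Equations in Several Variables*. Springer.

Kaddour, J., Zhu, Y., Liu, Q., Kusner, M. and Silva, R. (2021). Causal effect inference for structured treatments. *NeurIPS*.

Király, F., Theran, L. and Tomioka, R. (2015). The algebraic combinatorial approach for low-rank matrix completion. *JMLR* 16.

Montgomery, R. (2002). *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS.

Schumaker, L. (2007). *Spline Functions: Basic Theory*. Cambridge University Press.

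Simchowitz, M., Gupta, A. and Zhang, K. (2023). Tackling combinatorial distribution shift: a matrix completion perspective. *COLT*.

Singer, A. and Cucuringu, M. (2010). Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.* 31.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, Y., Chen, Y.-C. and Giessing, A. (2024). Nonparametric inference on dose-response curves under positivity violations via integrated derivative effects. arXiv:2405.09003.

arXiv:2612.15032. Heterogeneous dose-response surface estimation via blockwise decomposition under limited overlap.

arXiv:2612.48845. Extrapolation and partial identification in causal inference with multivariate continuous treatments under positivity violations.

## APPENDIX

We write $H^\sigma$ for the $L^2$ Sobolev space, and use three standard facts.

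**(F1)** Under the bracket condition, any two points of a connected open set are joined inside it by finitely many flows of the generating fields (the Chow–Rashevskii theorem). For a bracket $W$ of length $r$, some composition of these flows for times $\pm y$ has the form $z\mapsto z+y^rW(z)+O(y^{r+1})$. See Montgomery (2002, Chapter 2).

It follows that, for any open $\Omega\subset M$, the classes of points joined by chains in $\Omega$ are open. Since $\mathcal T$ is connected, $M$ is chain-connected. Also, the partners of an open set form an open set, because submersions are open maps.

**(F2)** If an $r$th directional derivative of a smooth function $J$ is bounded away from zero on a cube, with $r\geq1$, then $\{|J|\le\eta\}$ has measure $O(\eta^{1/r})$ in that cube.

**(F3)** For $\sigma\ge0$, the continuous functions in $H^\sigma_{\rm loc}$ form an algebra. It contains the reciprocals of its nowhere vanishing members (Bahouri, Chemin and Danchin, 2011, Chapter 2).

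### A.1 Smoothing and regularity

For $\chi\in C_c^\infty(M)$, define $\mathcal R_\chi$ by
$$\int f\,\mathcal R_\chi g\,dt=\int_M\chi\,f(t)g(x)\,d\mu .$$
Thus $\mathcal R_\chi g(t)$ integrates $\chi g$ over the fiber of $t$ against a smooth positive measure. This operator and its adjoint are bounded on $L^1$ and $L^\infty$, and they preserve $C^k$.

The next lemma and its method are due to Christ et al. (1999). We include a proof in the form needed here.

**Lemma 1.** *For each compact subset of $M$ there is $\epsilon>0$ such that, for $\chi$ supported in it, $\mathcal R_\chi$ and $\mathcal R_\chi^*$ map $H^\sigma$ boundedly into $H^{\sigma+\epsilon}$ for all $\sigma\ge0$. In particular, they are compact on $L^2$.*

*Proof.* By a partition of unity, we may take $\chi$ supported near a point $z_0=(t_0,x_0)$. Use charts $(t,u)$ and $(x,v)$ on $M$, with $u=v=0$ at $z_0$. A chain of $2\ell$ steps from $t$ is then parametrized by $\omega=(u_1,v_1,\dots,u_\ell,v_\ell)$. Write $\Gamma(t,\omega)$ for its endpoint. With $S=\mathcal R_\chi\mathcal R_\chi^*$,
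$$S^\ell f(t)=\int f(\Gamma(t,\omega))\,\kappa(t,\omega)\,d\omega,$$
where $\kappa$ is smooth and supported near $(t_0,0)$. Replacing $\kappa$ by any bounded function supported in $\operatorname{supp}\kappa$ gives an operator bounded on $L^1$ and $L^\infty$. Indeed, it is dominated by a multiple of $S^\ell$ for a larger nonnegative cutoff.

Choose $p$ brackets, of lengths $r_1,\dots,r_p$, whose images under $d\pi_T$ are independent at $z_0$. Compose the corresponding flows from (F1), with parameters $y_1,\dots,y_p$. After inserting trivial steps, this gives a smooth family of chains $\omega(y)$ of some fixed length $2\ell$, with $\omega(0)=0$ and
$$\det\partial_y\{\Gamma(t_0,\omega(y))\}=\prod_iy_i^{r_i-1}\,\big(c+O(|y|)\big),\qquad c\ne0.$$
By the Cauchy–Binet formula, some $p\times p$ minor $J$ of $\partial_\omega\Gamma$ does not vanish to infinite order in $\omega$ at $(t_0,0)$. Take the support of $\chi$ small enough. Then (F2) bounds the measure of $\{\omega:|J|\le2\eta,\ \kappa\ne0\}$ by $C\eta^\gamma$ for some $\gamma>0$, uniformly in $t$.

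Split $\kappa$ with a smooth cutoff in $J/\eta$. The part where $|J|\le2\eta$ has norm $O(\eta^\gamma)$ on $L^\infty$, and hence $O(\eta^{\gamma/2})$ on $L^2$. Where $|J|\ge\eta$, Cramer's rule writes $\partial_t(f\circ\Gamma)$ as $J^{-1}$ times a smooth combination of the $\partial_{\omega_i}(f\circ\Gamma)$. Integration by parts shows that this part maps $L^2$ to $H^1$ with norm $O(\eta^{-2})$.

Let $P_\lambda$ project onto frequencies above $\lambda$. Taking $\eta=\lambda^{-1/3}$ gives $\|P_\lambda S^\ell\|\le C\lambda^{-\gamma'}$ for some $\gamma'>0$. For a unit vector $f=P_\lambda f$, the spectral theorem and Jensen's inequality give
$$\|\mathcal R_\chi^*f\|_{L^2}^2=\langle Sf,f\rangle\le\langle S^\ell f,f\rangle^{1/\ell}\le C\lambda^{-\gamma'/\ell}.$$
Summing over dyadic $\lambda$ shows that $\mathcal R_\chi$ maps $L^2$ to $H^\epsilon$.

Each derivative of $\mathcal R_\chi g$ has the form $\mathcal R_{\chi_0}g+\sum_j\mathcal R_{\chi_j}\partial_jg$, with cutoffs supported in $\operatorname{supp}\chi$. This gives the claim for integer $\sigma$, and interpolation gives the rest. The adjoint is treated symmetrically. Compactness follows from Rellich's theorem. ∎

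Gaining regularity by integrating a functional equation is a classical idea (Járai, 2005). Here the factors themselves may stay rough, so we apply it to subspaces that contain them. A *bundle* means a family of subspaces of constant dimension. Its regularity is that of its orthogonal projector.

**Lemma 2.** *Let $\varphi,\psi$ be continuous and $\mathbb R^N$-valued, with $\varphi(t)^\top\psi(x)=0$ on a nonempty open set $\Omega\subset M$. For every $k$ there are a nonempty open $\Omega'\subset\Omega$ and $C^k$ bundles $A,B$ over its projections such that*
$$\varphi(t)\in A_t,\qquad\psi(x)\in B_x,\qquad A_t\perp B_x\qquad\text{for all }(t,x)\in\Omega'. \tag{5}$$

*Proof.* We may take $\Omega$ relatively compact, which fixes $\epsilon$ in Lemma 1. On a smaller open set, each of $\varphi$ and $\psi$ is either identically zero or nowhere zero. Their spans are continuous bundles satisfying (5). Among all triples $(\Omega',A,B)$ of this kind with continuous bundles, choose one that maximizes $\dim A+\dim B$. It remains maximal when $\Omega'$ is shrunk.

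Let $\Pi_A,\Pi_B$ be the projectors, and suppose both are in $H^\sigma_{\rm loc}$. This holds for $\sigma=0$. Take a nonzero $\chi\ge0$ in $C_c^\infty(\Omega')$, and put $G=\mathcal R_\chi\Pi_B$. This matrix function is continuous and positive semidefinite. By Lemma 1, it lies in $H^{\sigma+\epsilon}$.

The kernel of $G(t)$ consists of the vectors orthogonal to every $B_x$ with $\chi(t,x)>0$. It therefore contains $A_t$. Let $D$ be the open subset of $\pi_T\{\chi>0\}$ where $G$ has its largest rank $r$. Then $\ker G$ is a continuous bundle on $D$, and together with $B$ it satisfies (5) on $\{\chi>0,\ t\in D\}$. Maximality forces $\ker G=A$ on $D$.

Let $e_j(G)$ be the $j$th elementary symmetric function of the eigenvalues of $G$. It is a polynomial in the entries of $G$. On $D$ we have $e_r(G)>0$ and
$$\Pi_A=e_r(G)^{-1}\sum_{j=0}^r(-1)^je_{r-j}(G)\,G^j .$$
By (F3), $\Pi_A\in H^{\sigma+\epsilon}_{\rm loc}(D)$. Shrink $\Omega'$ accordingly and repeat the argument for $B$. After finitely many rounds, Sobolev embedding gives $C^k$ bundles. ∎

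### A.2 Proof of Theorem 1

**Lemma 3.** *Let Assumptions 2 and 3 hold. Let $\Omega\subset M$ be open and chain-connected, and let $f,g$ be continuous $\mathbb R^R$-valued functions on its projections.*

*(a) If $f^\top g=a^\top b$ on $\Omega$, then $f=La$ and $g=L^{-\top}b$ for a constant invertible matrix $L$.*

*(b) If $f^\top b+a^\top g=0$ on $\Omega$, then $f=La$ and $g=-L^\top b$ for a constant matrix $L$.*

*Proof.* Put $\varphi=(a,f)$. Put $\psi=(b,-g)$ in case (a), and $\psi=(g,b)$ in case (b). These functions take values in $\mathbb R^{2R}$, and $\varphi^\top\psi=0$ on $\Omega$.

*Step 1: the identity extends off $M$.* Call $z\in\Omega$ *good* if $\varphi^\top\psi=0$ on a product neighborhood $U_z\times V_z$ of $z$ in $\mathbb R^{p+q}$. We show that good points are dense. Apply Lemma 2, with $k$ large, inside an arbitrary nonempty open subset of $\Omega$.

Suppose Assumption 3(i) holds and $\dim A<R$. Project $A_t$ onto the coordinates that hold $a$. Where this projection has maximal dimension, it is a proper $C^k$ subbundle of $\mathbb R^R$ containing $a$. It has a local nonvanishing $C^k$ normal field, which is excluded. So $\dim A\ge R$, and likewise $\dim B\ge R$.

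Orthogonality in $\mathbb R^{2R}$ now gives $A_t=B_x^\perp$ on $\Omega'$. Thus $A$ and $B$ are constant along chains in $\Omega'$, and hence locally constant. Every point of $\Omega'$ is good.

Suppose instead that Assumption 3(ii) holds. Take local frames $\xi_i(t)$ of $A$ and $\zeta_j(x)$ of $B$. Repeated use of the assumption gives $(\partial^\nu\xi_i)^\top\zeta_j=0$ on $\Omega'$ for $|\nu|\le2R+1$. Let $A^{(l)}$ be the span of the $\partial^\nu\xi_i$ with $|\nu|\le l$.

On some ball, all these spans have constant dimension. Then $A^{(l)}=A^{(l+1)}$ for some $l\le2R$. This bundle is closed under differentiation, so it is constant on the ball. It contains $\varphi(t)$ for every $t$ in the ball, and it is orthogonal to $\psi(x)$ for every partner $x$ of the ball in $\Omega'$. Again we obtain a good point.

*Step 2: the conclusion holds locally.* Under either alternative, $a$ and $b$ span $\mathbb R^R$ on every nonempty open set. For good $z$, choose $t_1,\dots,t_R\in U_z$ and $x_1,\dots,x_R\in V_z$ at which their values are bases.

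In case (a), the matrix $(f(t_i)^\top g(x_j))$ is invertible, so the $g(x_j)$ are a basis too. In both cases, evaluating the identity at the $x_j$ gives $f=L_za$ on $U_z$ for a constant matrix $L_z$. Substituting back gives the stated formula for $g$ on $V_z$. By spanning, $L_z$ is determined by any nonempty open part of $U_z$, or of $V_z$.

*Step 3: the matrices agree.* Fix a good point $z_0$, and put $L=L_{z_0}$. Call an open set $D$ of treatment values or covariate values *settled* if $L_z=L$ for every good $z$ with a coordinate in $D$. The set $U_{z_0}$ is settled.

If $D$ is settled, so is its set of partners in $\Omega$. To see this, suppose that $D$ consists of covariate values, and that $z=(t,x)$ is good with $t$ a partner of $D$. The open set $\Omega\cap(U_z\times D)$ is nonempty, so it contains a good point $z'$. Since $U_z$ meets $U_{z'}$, we get $L_z=L_{z'}=L$. The other case is symmetric.

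Chain-connectedness now gives $L_z=L$ for all good $z$. Density and continuity finish the proof. ∎

In Theorem 1, continuity and the positive density give $\tilde a^\top\tilde b=a^\top b$ everywhere on $M$. Apply Lemma 3(a) with $\Omega=M$. A pair of smaller rank, padded with zeros, cannot be a change of basis of $(a,b)$, because $a$ spans $\mathbb R^R$. ∎

### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The dimension of the span of the fields and their brackets is lower semicontinuous. It is therefore locally constant on a dense open set, where the span is an involutive distribution. If this distribution is proper, Frobenius' theorem gives a local first integral with nonzero differential. That function is locally constant on both families of fibers, so it equals both $h_1(t)$ and $h_2(x)$. We may take $h_1$ and $h_2$ bounded.

For each real $\lambda$, the factors $(e^{\lambda h_1}a,\,e^{-\lambda h_2}b)$ give the same regression function on this neighborhood. Suppose they all gave the same $s$. Then every $e^{-\lambda h_1}s$ would lie in the span of the $R$ components of $a$. But these functions are linearly independent when $s\not\equiv0$, since $h_1$ takes an interval of values on $\{s\ne0\}$. ∎

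*Proof of Proposition 2.* (i) For $r=1,\dots,R$, let $w_r(t)$ be a $(k+r)$-fold primitive, in $t_1$, of a continuous nowhere differentiable function. Suppose $c^\top(a_0+\eta w)=0$ on an open set, with $c$ nowhere zero and of class $C^{k+R+1}$. Let $r$ be the least index with $c_r\not\equiv0$. Solving for $w_r$ where $c_r\ne0$ shows that $w_r\in C^{k+r+1}$ there, a contradiction. Define $w'$ in the same way.

(ii) We count Taylor coefficients, as Hilbert did for superpositions. Center coordinates at a point of the graph, and write it as $(y,\Phi(y))$ with $y\in\mathbb R^d$. Since $d>\max(p,q)$, we can choose $k$ with
$$2R\left\{\binom{k+p}{p}+\binom{k+q}{q}\right\}<\binom{k+d}{d}-1 .$$
If $F=\varphi^\top\psi$ vanishes on the graph and $\nabla F(0)\ne0$, then $\partial_jF(0)\ne0$ for some dependent coordinate $j$.

Consider the open set of degree-$k$ Taylor polynomials $(\varphi,\psi,\Phi)$, with $\Phi(0)=0$, for which such a $j$ exists. Map it to the coefficients of orders $1,\dots,k$ of $F(y,\Phi(y))$. This map is a submersion, because its derivative in $\Phi_j$ is multiplication by a truncated power series with nonzero constant term. By the choice of $k$, its zero set has smaller dimension than the space of polynomials $\Phi$. So that zero set projects to a null set $\mathcal N$ in this space.

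Now add a polynomial of degree at most $k$ to the graph function. At any fixed $y$, the centered Taylor polynomial avoids $\mathcal N$ for almost every perturbation. By Fubini's theorem, for almost every perturbation it avoids $\mathcal N$ at almost every $y$. For such a perturbation, any $F$ as in Assumption 3(ii) has zero gradient almost everywhere on the open part of the graph where it vanishes. By continuity, its gradient is zero everywhere on that part.

Finally, suppose that a projection is nowhere a submersion on some open set. The constant rank theorem gives a function of $t$ alone, or of $x$ alone, that vanishes on an open part of $M$ with nonzero gradient. If instead the bracket condition fails on an open set, the proof of Proposition 1 gives such a function $h_1(t)-h_2(x)$. Both are excluded by the property just proved. ∎

### A.4 Proof of Theorem 2

**Lemma 4.** *For compact sets $\mathcal T_0\subset\mathcal T$ and $\mathcal X_0\subset\mathcal X$, some window contains $\mathcal T_0\times\mathcal X_0$.*

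*Proof.* All boxes below are open with dyadic corners. Fix a box $D_0$ with $\bar D_0\subset\mathcal T$, and a point $y_0\in D_0$. For each $y$ in $\mathcal T_0$, $\bar D_0$ or $\mathcal X_0$, choose a chain $y_0,\dots,y_j=y$ with $j\ge1$. Inductively choose boxes $D_i\ni y_i$ whose closures consist of partners of $D_{i-1}$.

Finitely many of the final boxes $D_j$ cover the three compact sets. Let $U$ and $V$ be the unions of all treatment boxes and all covariate boxes in the corresponding chains. Every point of $\bar U$ or $\bar V$ lies in some $\bar D_i$ with $i\ge1$, so it has the required partner.

Every point of $U$ or $V$ is joined to $D_0$ by a chain in $M\cap(U\times V)$. The chain classes are open and $D_0$ is connected, so there is only one class. ∎

**Lemma 5.** *Under Assumptions 3 and 4, all $f\in L^2(U;\mathbb R^R)$ and $g\in L^2(V;\mathbb R^R)$ satisfy*
$$\|f\|+\|g\|\le C\Big(\|f^\top b+a^\top g\|_P+\Big|\int_Ufa^\top dt\Big|\Big). \tag{6}$$
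*The inequality persists, with constant $2C$, for all measurable pairs uniformly close to $(a,b)$ on $U$ and $V$.*

*Proof.* Each $t\in\bar U$ has a partner in $V$. By Assumption 4 and compactness, there is $\chi_1\ge0$ in $C_c^\infty(M)$, supported in $\{x\in V\}$, such that $\mathcal R_{\chi_1}(bb^\top)\succeq cI$ on $\bar U$ for some $c>0$. Choose $\chi_2$ symmetrically for $a$ on $\bar V$.

If (6) fails, there are $(f_j,g_j)$ with $\|f_j\|+\|g_j\|=1$ for which both terms on the right tend to zero. Pass to a weak limit $(f,g)$. Then $\int_Ufa^\top=0$, and $f^\top b+a^\top g=0$ almost everywhere on $\Omega=M\cap(U\times V)$. Multiplying by $\chi_1b$ and integrating over fibers gives
$$f=-\{\mathcal R_{\chi_1}(bb^\top)\}^{-1}\,\mathcal R_{\chi_1}(bg^\top)\,a\quad\text{almost everywhere on }U.$$
A symmetric formula expresses $g$ through $f$.

By Lemma 1, each use of these formulas gains $\epsilon$ local Sobolev derivatives, up to the order $p+q$ of the coefficients. Thus $f$ and $g$ have continuous versions. Lemma 3(b) gives $f=La$ and $g=-L^\top b$. Since $\int_Ufa^\top=0$, we get $L=0$.

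Hence $f_j$ and $g_j$ tend weakly to zero. Extend them by zero, put $\chi=\chi_1+\chi_2$, and expand
$$\int_\Omega\chi\,(f_j^\top b+a^\top g_j)^2\,d\mu .$$
This integral tends to zero, because the design density is bounded below on $\operatorname{supp}\chi$. Its cross term tends to zero, because $\mathcal R_\chi$ is compact. Its two square terms sum to at least $c(\|f_j\|^2+\|g_j\|^2)\ge c/2$. This is a contradiction.

Since the marginal densities are bounded, a uniform perturbation of size $\delta$ changes the right side of (6) by $O(\delta)(\|f\|+\|g\|)$. This proves the last claim. ∎

*Stability.* Let $(a,b)$ satisfy Assumptions 3 and 4, and suppose that (4) holds on no neighborhood of it. Then there are $(a_j,b_j)\to(a,b)$ and $(\tilde a_j,\tilde b_j)\in\mathcal F$ whose surfaces satisfy
$$\|\tilde m_j-m_j\|>j\,\|\tilde m_j-m_j\|_P. \tag{7}$$
The left side is bounded. So along a subsequence, $(\tilde a_j,\tilde b_j)$ converges uniformly to a pair whose surface equals $m$ on $M\cap(U\times V)$. By Lemma 3(a), after a fixed change of basis, $(\tilde a_j,\tilde b_j)\to(a,b)$ uniformly on $U$ and $V$.

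Make a further change of basis with $L_j=(\int_Ua_ja_j^\top)(\int_U\tilde a_ja_j^\top)^{-1}\to I$. Then $f=\tilde a_j-a_j$ and $g=\tilde b_j-b_j$ satisfy
$$\int_Ufa_j^\top=0,\qquad\tilde m_j-m_j=f^\top\tilde b_j+a_j^\top g .$$
Lemma 5 at the pair $(a_j,\tilde b_j)$ gives
$$\|\tilde m_j-m_j\|\le C(\|f\|+\|g\|)\le C'\|\tilde m_j-m_j\|_P,$$
which contradicts (7).

Every pair satisfying Assumptions 3 and 4 therefore has an open neighborhood on which (4) and (6) hold uniformly. Shrink it so that the factors span $\mathbb R^R$ on $U$ and on $V$. Let $\mathcal G$ be the union of these neighborhoods.

*Density.* Take a pair from Proposition 2(i) with $k\ge p+q$. Adding polynomials preserves Assumption 3(i). It suffices to show that almost every polynomial perturbation gives Assumption 4. We treat $b$; the argument for $a$ is symmetric.

The fibers have positive dimension, since otherwise the generating fields would all be tangent to one proper foliation. Cover $M$ by countably many product charts $(t,u)\mapsto(t,x(t,u))$. Fix a chart and distinct rational points $u_1,\dots,u_{p+R}$. For polynomial maps $\varpi$ of degree below $p+R$, consider
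$$(t,\varpi)\mapsto\big((b+\varpi)(x(t,u_i))\big)_{i\le p+R}\in\mathbb R^{R\times(p+R)}.$$
By polynomial interpolation, this is a $C^1$ submersion. Matrices of rank below $R$ form finitely many manifolds of codimension at least $p+1$. Their preimage therefore projects to a null set of polynomials $\varpi$.

There are countably many choices of chart and rational points. Every nonempty open part of a fiber contains one of the resulting configurations. This proves the claim. ∎

### A.5 Proof of Theorem 3

The set $\Theta$ is compact. Smooth pairs with norms below $H$ are uniformly dense in it, by dilation, mollification and shrinking. Theorem 2(i) then shows that $\mathcal G\cap\Theta$ is open and dense. All constants below are locally uniform on this set.

*Part (i).* The Hölder entropy bound shows that the net has log-cardinality
$$O(r_n^{-p/\alpha}+r_n^{-q/\beta})=O(nr_n^2).$$
For a member $\tilde m$ of the net, the excess squared loss has mean $\|\tilde m-m\|_P^2$. It satisfies Bernstein's moment condition with bounded scale and variance factor $O(\|\tilde m-m\|_P^2)$. Bernstein's inequality and a union bound give $\|\hat m-m\|_P=O_p(r_n)$. Now apply (4).

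*Part (ii).* By part (i) and Hölder continuity, there is $c=c(\alpha,\beta,p,q)>0$ such that $\sup_{U\times V}|\hat m-m|\le n^{-c}$ with probability tending to one. Work on this event.

Choose $R$ points in each of $U$ and $V$ with $(m(t_i,x_j))$ invertible. The matrices $(\hat a_0(t_i))$ and $(\hat b(x_j))$ are bounded, and $(\hat m(t_i,x_j))$ has bounded inverse. So both matrices have bounded inverses. As in Step 2 of Lemma 3, a change of basis of $(a,b)$, bounded with bounded inverse, then gives
$$\sup_U|\hat a_0-a|+\sup_V|\hat b-b|=O(n^{-c}).$$
A further change by $I+O(n^{-c})$ makes $a$ satisfy (3). These changes affect (6) only through its constant.

Put $e_l=\|\hat a_l-a\|$, and condition on the folds used before step $l$. The pair $(\hat a_{l-1},\hat b)$ is uniformly within $o(1)$ of $(a,b)$. By (6), splines $f,g$ with $\int_Uf\hat a_0^\top=0$ satisfy
$$\|f^\top\hat b+\hat a_{l-1}^\top g\|_P\asymp\|f\|+\|g\| .$$
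The sets $U$ and $V$ are unions of spline cells up to null sets. Therefore
$$\sup_{U\times V}|f^\top\hat b+\hat a_{l-1}^\top g|^2\le C(J_1+J_2)(\|f\|+\|g\|)^2.$$
Since $(J_1+J_2)\log n=o(n)$, the matrix Chernoff inequality (Tropp, 2012) applies. With probability tending to one, the empirical Gram matrix has eigenvalues bounded away from zero and infinity, in $L^2$-orthonormal coordinates for $(f,g)$.

Choose splines $f^*,g^*$ with uniform errors $O(J_1^{-\alpha/p})$ and $O(J_2^{-\beta/q})$ for $a$ and $b$ (Schumaker, 2007). Multiplying $f^*$ by a matrix $I+O(J_1^{-\alpha/p})$ enforces (3). The response in Step 2 equals $f^{*\top}\hat b+\hat a_{l-1}^\top g^*+\rho$ plus noise, where
$$\rho=(a-f^*)^\top\hat b+\hat a_{l-1}^\top(b-g^*)+(a-\hat a_{l-1})^\top(b-\hat b).$$
Write $\delta_n$ for the rate in (ii). Then $\|\rho\|_P=O(\delta_n+n^{-c}e_{l-1})$.

The error $(\hat f_l-f^*,\hat g_l-g^*)$ is linear in $\rho$ and the noise. Least squares is an empirical orthogonal projection, so the part due to $\rho$ has norm $O_p(\|\rho\|_P)$. The noise part is conditionally centered, with covariance at most $(C/n)I$ in the orthonormal coordinates. It contributes

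- $O_p(\sqrt{J_1/n})$ to the norm of the error in $\hat f_l$;
- $O_p(\sqrt{J_2/n})=o_p(1)$ to the norm of the error in $\hat g_l$;
- $O_p(n^{-1/2})$ to the mean of $\hat g_l$ under the law of $X$ given $X\in V$.

For large $n$, $a(t)$ lies in the ball used in Step 2, so projecting onto that ball cannot increase the error. Hence $e_l=O_p(\delta_n+n^{-c}e_{l-1})$.

For $K\ge1+1/c$, both $e_K$ and the error in the conditional mean of $\hat g_K$ are $O_p(\delta_n)$. Averaging over the independent last fold adds $O_p(n^{-1/2})$, because $\|\hat g_K\|=O_p(1)$. Since $s_V=a^\top\mathbb E[b(X)\mid X\in V]$, part (ii) follows.

*Lower bounds.* In the given open set, choose a pair with Hölder norms below $H$, with $\|a_1\|>0$, and with $\mathbb E[b_1(X)\mid X\in V]\ne0$. Take a family of order $h^{-p}$ disjoint smooth bumps in $U$, of width $h$ and height $c_0h^\alpha$. Add any subset of them to $a_1$. For small $c_0$ and $h$, all these pairs remain in the open set.

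The Varshamov–Gilbert bound gives $\exp(c_1h^{-p})$ such pairs that are separated by order $h^\alpha$ in both $m$ and $s_V$. The density of $T$ is bounded, so their Kullback–Leibler divergences are $O(c_0^2nh^{2\alpha})$. Take $h=n^{-1/(2\alpha+p)}$. Fano's inequality (Tsybakov, 2009, Chapter 2) gives the lower bound $n^{-\alpha/(2\alpha+p)}$, in probability, for both targets.

Perturbing $b_1$ in the same way gives the lower bound $n^{-\beta/(2\beta+q)}$ for $m$. This completes the proof. ∎
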